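\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{A Sharp Robbins--Monro Condition for\\
Nonexpansive Iterations in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Krasnosel'ski\u\i--Mann iterations with decreasing
nonsummable steps $(\gamma_n)$ and persistent martingale errors. The
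space has dimension at least two and is finite-dimensional or, more
generally, a separable Banach space with an equivalent $2$-smooth
norm. Let $\rho$ be the modulus of smoothness of the given norm. We
show that the iterates are almost surely bounded, for all errors of
bounded conditional variance and all sequences of nonexpansive
operators with a common fixed point, if and only if
$\sum_n\gamma_n\rho(\sqrt{\gamma_n})<+\infty$. In $\ell_p^d$, the
same condition characterizes almost sure convergence for a single
operator. If $\rho(s)=O(s^q)$ and the variance is bounded, a tuned
constant step gives an expected last-iterate residual
$O(N^{-q/(2q+4)})$, with an extra logarithm when $q=2$. Over this
class of norms, no deterministic steps achieve a better exponent.
Almost sure rates of Olivier type follow under step size and moment
conditions.
\end{abstract}

\noindent\textbf{Keywords.}
Modulus of smoothness, Olivier's theorem, Q-learning,
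stochastic approximation, stochastic Krasnosel'ski\u\i--Mann
iterations.

\section{Introduction}

Stochastic approximation goes back to the 1951 paper of Robbins and
Monro \cite{RM}, whose names are attached to the step size
conditions $\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2<+\infty$.
When the problem is to find a common fixed point $z$ of nonexpansive
operators $(T_n)_{n\in\NN}$, the method becomes the stochastic
Krasnosel'ski\u\i--Mann iteration
\begin{equation}
\label{e:km}
(\forall n\in\NN)\quad x_{n+1}=x_n+\gamma_n(T_nx_n+e_n-x_n),
\end{equation}
where the errors $(e_n)_{n\in\NN}$ are martingale differences that
need not vanish. In a Hilbert space, the Robbins--Monro conditions
and a variance bound make $\|x_n-z\|^2$ an almost supermartingale,
which converges by the Robbins--Siegmund theorem \cite{RS}.
However, many operators, notably those of dynamic programming
\cite{ABB02}, are nonexpansive only for a non-Euclidean norm, and
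nonexpansiveness does not survive renorming. For an arbitrary norm,
the reference result is due to Bravo and Cominetti.

\begin{theorem}[{\cite[Theorem~2.5 and Example~2.7]{BC}}]
\label{t:bc}
Let $T$ be a nonexpansive operator with a fixed point on a
finite-dimensional normed space. In \eqref{e:km}, suppose that
$T_n\equiv T$, $\sup_n\E\|e_n\|^2<+\infty$, and
$\gamma_n=(n+2)^{-a}$ with $2/3<a\leq1$. Then $(x_n)_{n\in\NN}$
converges almost surely to a fixed point of $T$.
\end{theorem}

The best bounds on $\E\|Tx_N-x_N\|$ in \cite{BC} are of order
$N^{-1/6}$ for a tuned constant step and $N^{-1/6}\ln N$ for
$a=2/3$. Variances that grow with the iterates are treated there for
$a>4/5$. Last-iterate bounds specific to Euclidean or Hilbert norms
appear in \cite{CCP,TCS}. In Hilbert spaces, Combettes and Madariaga
\cite[Theorem~3.6]{CM} used a stochastic form of Olivier's theorem
to obtain an almost sure little-o rate for the residual, under a
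summability condition that excludes nonzero i.i.d.\ errors. In their
result on the stochastic gradient method \cite[Theorem~3.7]{CM},
where the noise does persist, the restriction $a>2/3$ appears again.

These results leave open whether the exponents $2/3$ and $1/6$ are
intrinsic, and what replaces the Robbins--Monro condition for a
given norm. We show that both questions are governed by the modulus
of smoothness
\begin{equation}
\rho(s)=\sup\Big\{\frac{\|u+sh\|+\|u-sh\|}{2}-1\;\Big|\;
\|u\|=\|h\|=1\Big\}.
\end{equation}
Given $q\in[1,2]$, the norm is \emph{$q$-smooth} if
$\sup_{s>0}\rho(s)/s^q<+\infty$. Every norm is $1$-smooth.

Unless stated otherwise, the following conventions are in force.
$X$ is a separable real Banach space of dimension at least two which
admits an equivalent $2$-smooth norm. This covers every norm on
$\RR^d$, $d\geq2$, as well as the separable $L^p$ spaces with
$2\leq p<+\infty$. Both $\rho$ and nonexpansiveness refer to the
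original norm. The steps are deterministic and satisfy
\begin{equation}
\label{e:steps}
\frac12\geq\gamma_0\geq\gamma_1\geq\cdots>0
\quad\text{and}\quad
\theta_n=\sum_{k=0}^{n-1}\gamma_k\to+\infty.
\end{equation}
Further, $x_0\in X$, $(\F_n)_{n\in\NN}$ is a filtration, and $e_n$
is a square-integrable $\F_{n+1}$-measurable $X$-valued random
variable with $\E(e_n\,|\,\F_n)=0$. The error-free continuation of
\eqref{e:km} from time $m$ is
\begin{equation}
x_{m,m}=x_m\quad\text{and}\quad(\forall n\geq m)\quad
x_{m,n+1}=x_{m,n}+\gamma_n(T_nx_{m,n}-x_{m,n}),
\end{equation}
and we set $S_m=\sup_{n\geq m}\|x_n-x_{m,n}\|$. We can now state the
main theorem.

\begin{theorem}
\label{t:1}
Consider the condition
\begin{equation}
\label{e:cond}
\sum_{n\in\NN}\gamma_n\,\rho(\sqrt{\gamma_n})<+\infty.
\end{equation}
\begin{enumerate}
\item
Suppose that \eqref{e:cond} holds. Let $(T_n)_{n\in\NN}$ be
nonexpansive operators from $X$ to $X$ with a common fixed point
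$z$, and suppose that, for some $\sigma\geq0$ and every $n$,
$\E(\|e_n\|^2\,|\,\F_n)\leq\sigma^2(1+\|x_n\|)^2$ a.s. Then, almost
surely, $S_m\to0$ and $(\|x_n-z\|)_{n\in\NN}$ converges.
\item
Suppose that \eqref{e:cond} fails. Then there exist $x_0\in X$,
nonexpansive operators $(T_n)_{n\in\NN}$ which fix $0$, and
independent symmetric errors with $\|e_n\|\leq2$, such that
$(x_n)_{n\in\NN}$ is almost surely unbounded.
\item
Suppose that \eqref{e:cond} fails and that there exist unit vectors
$u$ and $h$ such that
\begin{equation}
\label{e:worst}
\inf_{0<s\leq1}\frac{\|u+sh\|+\|u-sh\|-2}{\rho(s)}>0.
\end{equation}
Then \textup{(ii)} holds with a single operator and i.i.d.\ errors.
\end{enumerate}
\end{theorem}

For a Hilbert norm, \eqref{e:cond} is the Robbins--Monro condition.
For a norm with a corner it reads $\sum_n\gamma_n^{3/2}<+\infty$,
so the exponent $2/3$ in Theorem~\ref{t:bc} cannot be lowered. For a
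$q$-smooth norm, every $a\in\left]2/(q+2),1\right]$ is admissible.

Theorem~\ref{t:1} and its first consequences are proved in
Section~\ref{s:2}. Section~\ref{s:3} turns to rates for a single
operator in a $q$-smooth norm. We obtain the exponent $q/(2q+4)$,
which runs from $1/6$ to $1/4$, and show that it is optimal for that
class of norms. We then establish the almost sure rate of \cite{CM}
under persistent noise, for suitably decaying deterministic steps,
and apply it to Q-learning.

\section{Proof and special cases}
\label{s:2}

\subsection{Preliminary results}

We write $\|w\|_r=(\E\|w\|^r)^{1/r}$. The letter $C$ denotes
constants which do not depend on the iteration indices. The first
two lemmas are classical.

\begin{lemma}[{\cite{Fig}, \cite[Section~1.e]{LT}}]
\label{l:rho}
The function $\rho$ is convex and increasing, and
$\sqrt{1+s^2}-1\leq\rho(s)\leq s$. Moreover,
$\rho(\lambda s)\leq C\lambda^2\rho(s)$ for all $\lambda\geq1$ and
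$s>0$.
\end{lemma}

\begin{lemma}
\label{l:sm}
Suppose that the norm is $q$-smooth and let $2\leq r<+\infty$. Then
$\|w+u\|_r^q\leq\|w\|_r^q+C\|u\|_r^q$ for all $w,u\in L^r(X)$ such
that $\E(u\,|\,w)=0$.
\end{lemma}
\begin{proof}
For $q=1$, this is the triangle inequality. For $q>1$, the space
$L^r(X)$ is $q$-smooth \cite{Fig}, which means that
$\|w+u\|_r^q+\|w-u\|_r^q\leq2\|w\|_r^q+C\|u\|_r^q$ \cite{BCL}.
Jensen's inequality gives $\|w-u\|_r\geq\|w\|_r$.
\end{proof}

Iterating Lemma~\ref{l:sm} in the equivalent $2$-smooth norm, as in
\cite{Pis}, we see that martingale differences $(u_j)$ satisfy
\begin{equation}
\label{e:type}
\Big\|\sum_{j=k}^{n-1}\gamma_ju_j\Big\|_r^2
\leq C\sum_{j=k}^{n-1}\gamma_j^2\|u_j\|_r^2
\leq C\gamma_k(\theta_n-\theta_k)\sup_j\|u_j\|_r^2.
\end{equation}

The next lemma is the main tool. It writes an iterate as an average
of past values of the operator, each perturbed by the sum of the
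errors that come after it. Smoothness is then applied to these sums,
in which cancellation has already occurred, and not to individual
errors.

\begin{lemma}
\label{l:key}
Let $\Phi$ be a nonnegative convex function on a real vector space,
with $\Phi(0)=0$. Let $m\in\NN$ and let $(d_n)_{n\geq m}$,
$(w_n)_{n\geq m}$, and $(u_n)_{n\geq m}$ satisfy
\begin{equation}
\label{e:rec}
d_m=w_m=0\quad\text{and}\quad
d_{n+1}=(1-\gamma_n)d_n+\gamma_n(w_n+u_n).
\end{equation}
Set $M_{k,n}=\sum_{j=k}^{n-1}\gamma_ju_j$ and suppose that, for some
numbers $\beta_k\geq0$,
\begin{equation}
\label{e:hyp}
\Phi(w_k+M_{k,n})\leq\Phi(d_k)+\beta_k(1+\theta_n-\theta_k)
\quad\text{whenever}\quad m\leq k<n.
\end{equation}
Then, for every $n>m$,
$\Phi(d_n)\leq3\big(\beta_m+\sum_{m<k<n}\gamma_k\beta_k\big)$.
\end{lemma}
\begin{proof}
Define probability weights $(\pi_k^n)_{m\leq k<n}$ by
$\pi_m^{m+1}=1$ and, for $n>m$, by $\pi_n^{n+1}=\gamma_n$ and
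$\pi_k^{n+1}=(1-\gamma_n)\pi_k^n$ if $k<n$. Induction on
\eqref{e:rec} yields
\begin{equation}
d_n=\sum_{k=m}^{n-1}\pi_k^n(w_k+M_{k,n}).
\end{equation}
Set $A_n=\sum_k\pi_k^n\beta_k$, $B_n=\sum_k\pi_k^n\Phi(d_k)$, and
$G_n=\sum_k\pi_k^n\beta_k(\theta_n-\theta_k)$. By convexity and
\eqref{e:hyp}, $\Phi(d_n)\leq A_n+B_n+G_n$. Hence
\begin{align*}
A_{n+1}&=(1-\gamma_n)A_n+\gamma_n\beta_n,\\
B_{n+1}&=(1-\gamma_n)B_n+\gamma_n\Phi(d_n)
\leq B_n+\gamma_n(A_n+G_n),\\
G_{n+1}&=(1-\gamma_n)G_n+\gamma_nA_{n+1}.
\end{align*}
Thus $V_n=2A_n+B_n+G_n$ satisfies
$V_{n+1}-V_n\leq\gamma_n(2\beta_n+A_{n+1}-A_n)\leq3\gamma_n\beta_n$.
Since $V_{m+1}\leq3\beta_m$ and $\Phi(d_n)\leq V_n$, the claim
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\begin{proof}
(i): Fix $\varepsilon\in\left]0,1/2\right]$ and set
$\varphi=\chi\circ\|\cdot\|$, where $\chi(0)=0$ and
$\chi'(t)=\min\{(t-\varepsilon)_+,1\}$. Then $\varphi$ is convex.
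Since $\chi'$ is $1$-Lipschitzian, all $w,u\in X$ satisfy
\begin{align*}
\varphi(w+u)+\varphi(w-u)-2\varphi(w)
&\leq\chi'(\|w\|)\big(\|w+u\|+\|w-u\|-2\|w\|\big)+\|u\|^2\\
&\leq2\varepsilon\rho(\|u\|/\varepsilon)+\|u\|^2.
\end{align*}
The second inequality holds because $\chi'$ vanishes on
$[0,\varepsilon]$ and $t\mapsto t\rho(\|u\|/t)$ is decreasing. By
Lemma~\ref{l:rho}, it follows that
\begin{equation}
\label{e:phi}
(\forall s\in\left]0,1\right])\quad
\varphi(w+u)+\varphi(w-u)\leq2\varphi(w)
+C_\varepsilon\rho(s)\big(1+\|u\|^2/s^2\big).
\end{equation}
Fix $m$, set $R_m=1+\|z\|+\|x_m-z\|$, and let
$\tau=\inf\{n\geq m\mid\|x_n-x_{m,n}\|>2\varepsilon R_m\}$. For
$n\geq m$, define
\[
d_n=\frac{x_{n\wedge\tau}-x_{m,n\wedge\tau}}{R_m}
\quad\text{and}\quad
(w_n,u_n)=
\begin{cases}
R_m^{-1}(T_nx_n-T_nx_{m,n},\,e_n),&\text{if }n<\tau;\\
(d_n,0),&\text{if }n\geq\tau.
\end{cases}
\]
Then \eqref{e:rec} holds, $w_n$ is $\F_n$-measurable,
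$\|w_n\|\leq\|d_n\|$, and $\E(u_n\,|\,\F_n)=0$. Since
$\|x_{m,n}-z\|\leq\|x_m-z\|$, we have $1+\|x_n\|\leq2R_m$ on
$\{n<\tau\}$, whence $\|u_n\|_2\leq2\sigma$.

Apply \eqref{e:phi} with $(w,u,s)=(w_k,M_{k,n},\sqrt{\gamma_k})$
and take expectations. Jensen's inequality gives
$\E\varphi(w_k-M_{k,n})\geq\E\varphi(w_k)$. Therefore, by
\eqref{e:type}, condition \eqref{e:hyp} holds on $L^2(X)$ with
$\Phi=\E\varphi$ and $\beta_k=C_\varepsilon\rho(\sqrt{\gamma_k})$,
for a larger $C_\varepsilon$. Lemma~\ref{l:key} yields
\begin{equation}
\chi(2\varepsilon)\,\PP(S_m>2\varepsilon R_m)
\leq\sup_{n>m}\E\varphi(d_n)
\leq3C_\varepsilon\Big(\rho(\sqrt{\gamma_m})
+\sum_{k>m}\gamma_k\rho(\sqrt{\gamma_k})\Big).
\end{equation}
The right-hand side tends to $0$ as $m\to+\infty$. Since
$(x_n)_{n\in\NN}$ is bounded on each event
$\{S_m\leq2\varepsilon R_m\}$, it is bounded almost surely, and so is
$(R_m)_{m\in\NN}$. As $\varepsilon$ is arbitrary, $S_m\to0$ in
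probability, hence almost surely along a subsequence. For
$m\leq k\leq n$, nonexpansiveness gives
$\|x_{k,n}-x_{m,n}\|\leq\|x_k-x_{m,k}\|\leq S_m$, so that
$S_k\leq2S_m$. Thus $S_m\to0$ a.s. Finally,
$\varlimsup_n\|x_n-z\|\leq\|x_m-z\|+S_m$ for every $m$, which shows
that $(\|x_n-z\|)_{n\in\NN}$ converges a.s.

(ii): Let $(\xi_n)_{n\in\NN}$ be independent symmetric random signs.
If $\sum_n\gamma_n^2=+\infty$, it suffices to take $T_n=\Id$ and
$e_n=\xi_nh$ with $\|h\|=1$. We may therefore assume that
$\gamma_n\to0$.

Given a unit vector $u$, the operator $P_u\colon x\mapsto\|x\|u$ is
nonexpansive and positively homogeneous. Let $f$ be a norming
functional of $u$, that is, $\|f\|=f(u)=1$, and write $x=Ru+y$ with
$f(y)=0$. A step of size $\gamma$ with operator $P_u$ and error
$e\in\ker f$ acts by
\begin{equation}
\label{e:act}
R\mapsto R+\gamma(\|x\|-R)\geq R
\quad\text{and}\quad y\mapsto(1-\gamma)y+\gamma e.
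\end{equation}
We shall let $R$ grow along directions where the norm is least
smooth at the current noise scale. These directions vary with the
scale, so we first show how to pass from one to the next.

\emph{Step 1: Turning.}
Let $u$ and $u'$ be unit vectors with $\|u+u'\|\geq1$. For
$0\leq s\leq1/2$ we have $\|(1-s)u+su'\|\geq\max\{1-2s,s\}$. By
symmetry, the norm is at least $1/3$ on the segment $[u,u']$. Let
$k\geq1$. For $0\leq i\leq k$, set $p_i=u+(i/k)(u'-u)$ and
$\hat p_i=p_i/\|p_i\|$, and let $f_i$ be a norming functional of
$\hat p_i$. Take $k$ consecutive intervals of indices, on each of
which the steps add up to at least $k$. On the $i$th interval, use
$P_{\hat p_i}$ without errors.

The unit ball is invariant. Hence, by \eqref{e:act}, the $i$th
interval sends $\hat p_{i-1}$ to within
$1-f_i(\hat p_{i-1})+2\mathrm{e}^{-k}$ of $\hat p_i$. Since
$(f_i-f_{i-1})(p_i)\geq0$,
\[
1-f_i(\hat p_{i-1})\leq3(f_{i-1}-f_i)(p_{i-1})
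\leq\frac3k(f_i-f_{i-1})(u'-u).
\]
These bounds telescope to at most $12/k$, and
$2k\mathrm{e}^{-k}\leq2/k$. The $k$ intervals therefore define a
nonexpansive, positively homogeneous map which sends $u$ to within
$14/k$ of $u'$.

\emph{Step 2: Construction.}
Set $I_j=\{n\mid4^{-j-1}<\gamma_n\leq4^{-j}\}$ and
$\tau_j=\sum_{n\in I_j}\gamma_n$. The sets $I_j$ are consecutive
finite intervals. By Lemma~\ref{l:rho},
$\sum_j\tau_j\rho(c2^{-j})=+\infty$ for every $c>0$. Hence there
exist $s_j\in\left]0,2^{-j-1}\right]$ such that $2^js_j\to0$ and
$\sum_j\tau_j\rho(s_j)=+\infty$. Since $\rho(s_j)\leq2^{-j}$, we
also have
\begin{equation}
\label{e:div}
\sum_{j\in\JJ}\tau_j\rho(s_j)=+\infty,\quad\text{where}\quad
\JJ=\{j\geq30\mid\tau_j\geq5j^4\}.
\end{equation}
For $j\in\JJ$, let $j^-$ be its predecessor in $\JJ$, with $j^-=j$
for the first element. Choose unit vectors $u_j$ and $h_j$ such that
$\|u_j+s_jh_j\|+\|u_j-s_jh_j\|-2\geq\rho(s_j)$, the sign of $u_j$
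being such that $\|u_j+u_{j^-}\|\geq1$. From now on, $f_j$ denotes a
norming functional of $u_j$. Choose the sign of $h_j$ so that
$\|u_j+s_jh_j\|-f_j(u_j+s_jh_j)\geq\rho(s_j)/2$, and set
\[
g_j=h_j-f_j(h_j)u_j\quad\text{and}\quad
\Gamma_j(R,v)=\|Ru_j+vg_j\|-R.
\]
Then $f_j(g_j)=0$ and $\|g_j\|\leq2$. The function $\Gamma_j$ is
nonnegative and positively homogeneous. It decreases in $R$ and, for
$R\geq0$, it increases in $v\geq0$. Moreover,
$\Gamma_j(1/2,s_j)\geq\Gamma_j(1+s_jf_j(h_j),s_j)\geq\rho(s_j)/2$.
Consequently,
\begin{equation}
\label{e:gain}
R\geq1\ \text{ and }\ v\geq2Rs_j\quad\Rightarrow\quad
\Gamma_j(R,v)\geq\rho(s_j).
\end{equation}
Start from $x_0=u_{\min\JJ}$. At the beginning of $I_j$, where
$j\in\JJ$, turn from $u_{j^-}$ to $u_j$ as in Step~1 with $k=j^2$.
This can be done with steps adding up to at most $2j^4$. On the
remaining part $I_j'$ of $I_j$, set $T_n=P_{u_j}$ and
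$e_n=\xi_ng_j$. For all other indices, set $T_n=\Id$ and $e_n=0$.

\emph{Step 3: Divergence.}
On each $I_j'$, run the recursion
$v_{n+1}=(1-\gamma_n)v_n+\gamma_n\xi_n$ afresh from $0$, and call its
terminal value $\bar v_j$. Then $\E\bar v_j^2\leq4^{-j}$, so that
$\sum_j|\bar v_j|<+\infty$ a.s. Let $I_j''$ consist of those
$n\in I_j'$ which are preceded in $I_j'$ by steps adding up to at
least $1$. The steps in $I_j''$ add up to at least $\tau_j/2$. Since
$\gamma_n^2\geq\frac12 4^{-j-1}(1-(1-\gamma_n)^2)$ on $I_j$,
\[
(\forall n\in I_j'')\quad
\E v_n^2\geq\tfrac12 4^{-j-1}(1-\mathrm{e}^{-2})\geq4^{-j-2}.
\]
Now $v_n$ is symmetric and $\E v_n^4\leq3(\E v_n^2)^2$. The
Paley--Zygmund inequality thus gives
$\PP(v_n\geq2^{-j-3})\geq3/32$ for $n\in I_j''$. The variables
\[
Z_j=\rho(s_j)\sum_{n\in I_j''}\gamma_n1_{\{v_n\geq2^{-j-3}\}}
\]
are independent, with $0\leq Z_j\leq\tau_j\rho(s_j)$ and
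$\E Z_j\geq(3/64)\tau_j\rho(s_j)$. Divide their partial sums by
those of \eqref{e:div} and apply the reverse Fatou lemma. This shows
that $\sum_jZ_j=+\infty$ with positive probability, hence almost
surely by the zero-one law.

Set $R_0=1$, $R_{n+1}=R_n+\gamma_n\Gamma_j(R_n,v_n)$ if
$n\in I_j'$, and $R_{n+1}=R_n$ otherwise. On the event that this
increasing sequence is bounded, \eqref{e:gain} and $2^js_j\to0$ show
that it gains at least $Z_j$ over $I_j'$ for all large $j\in\JJ$.
Hence $R_n\to+\infty$ a.s. Finally, let $b_j=1+\max I_j$. By
\eqref{e:act}, the steps in $I_j'$ define a nonexpansive map which
sends $R_{\min I_j}u_j$ to $R_{b_j}u_j+\bar v_jg_j$. Together with
Step~1, this gives by induction
\[
\|x_{b_j}-R_{b_j}u_j\|
\leq\sum_{i\in\JJ,\,i\leq j}\Big(\frac{14R_{b_i}}{i^2}
+2|\bar v_i|\Big)
\leq\frac{R_{b_j}}{2}+2\sum_{i\in\JJ}|\bar v_i|.
\]
We conclude that $\|x_{b_j}\|\to+\infty$ a.s.

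(iii): The example given in (ii) when $\sum_n\gamma_n^2=+\infty$ is
already of the required form. Otherwise, take $u_j=u$, $h_j=\pm h$,
$I_j'=I_j$, and the same norming functional for every $j\in\NN$. No
turning is needed, $T_n\equiv P_u$, and the errors are i.i.d. By
\eqref{e:worst}, the bound in \eqref{e:gain} holds up to a fixed
positive factor. Step~3, with the variables $(Z_j)_{j\in\JJ}$, again
gives $R_n\to+\infty$, while
$\|x_{b_j}-R_{b_j}u\|\leq2\sum_{i\in\NN}|\bar v_i|<+\infty$ a.s.
\end{proof}

\subsection{Special cases}

The property $S_m\to0$ says that $(x_n)_{n\in\NN}$ is an
almost-orbit in the sense of \cite{MK}. As is well known, such
sequences inherit the asymptotic behavior of exact orbits.

\begin{corollary}
\label{c:conv}
In Theorem~\textup{\ref{t:1}(i)}, suppose that $T_n\equiv T$. If $X$
is finite-dimensional, then $(x_n)_{n\in\NN}$ converges almost
surely to a point in $\Fix T$. The same holds in the weak topology
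if the norm is uniformly convex and Fr\'echet differentiable.
\end{corollary}
\begin{proof}
Work at a sample point where $S_m\to0$. By \cite{Ish} in the first
case and \cite{Reich} in the second, $(x_{m,n})_{n\geq m}$ converges
weakly to some $z_m\in\Fix T$. Since $\|z_m-z_k\|\leq S_m+S_k$, the
sequence $(z_m)$ has a limit $\bar z\in\Fix T$. Every functional $f$
of norm one satisfies
$\varlimsup_n|f(x_n-\bar z)|\leq S_m+\|z_m-\bar z\|$, and this bound
tends to $0$.
\end{proof}

\begin{corollary}
\label{c:lp}
Let $X=\ell_p^d$, where $d\geq2$. Set $q=\min\{p,2\}$ if
$1\leq p<+\infty$ and $q=1$ if $p=+\infty$. Then the following are
equivalent:
\begin{enumerate}
\item
$\sum_n\gamma_n^{1+q/2}<+\infty$.
\item
For every $x_0$, every nonexpansive $T$ with a fixed point, and all
errors of bounded conditional variance, the iteration \eqref{e:km}
with $T_n\equiv T$ converges almost surely.
\end{enumerate}
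The same equivalence holds with $q=1$ for every nonsmooth norm on
$\RR^d$.
\end{corollary}
\begin{proof}
In each case $\rho(s)$ is of exact order $s^q$ near $0$
\cite[Section~1.e]{LT}. Hence (i) is \eqref{e:cond}, and it implies
(ii) by Corollary~\ref{c:conv}. For the converse, take $T=\Id$ if
$q=2$. If $q<2$, use Theorem~\ref{t:1}(iii). Indeed,
\eqref{e:worst} holds for the first two basis vectors when $1<p<2$,
and at any point of nondifferentiability, for a suitable $h$, when
the norm is nonsmooth.
\end{proof}

\begin{corollary}
The conclusions of Theorem~\textup{\ref{t:1}(i)} hold for all steps
satisfying \eqref{e:steps} and $\sum_n\gamma_n^2<+\infty$ if and
only if the norm is $2$-smooth.
\end{corollary}
\begin{proof}
Sufficiency is immediate. If the norm is not $2$-smooth, there is a
decreasing sequence $(s_i)_{i\geq1}$ with $\rho(s_i)\geq2^is_i^2>0$,
and necessarily $s_i\leq2^{-i}$. Let $(\gamma_n)$ take the value
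$s_i^2$ for $\lceil2^{-i}s_i^{-4}\rceil$ consecutive indices. Then
$\sum_n\gamma_n^2<+\infty$, whereas \eqref{e:cond} fails. In
particular \eqref{e:steps} holds, and Theorem~\ref{t:1}(ii) applies.
\end{proof}

\begin{remark}
For norms that do not satisfy \eqref{e:worst}, the proof of
necessity uses operators that vary with $n$. We do not know whether
a single operator always suffices.
\end{remark}

\section{Application to rates of convergence}
\label{s:3}

\subsection{Notation and background}

In this section the norm is $q$-smooth and $T_n\equiv T$, where
$T\colon X\to X$ is nonexpansive and $z\in\Fix T$. We set $F=\Id-T$.
We need a variant of the bound of Cominetti, Soto, and Vaisman
\cite{CSV} in which the reference point need not be fixed. Its
residual enters with coefficient exactly $1$, which allows the
estimate to be iterated.

\begin{lemma}
\label{l:csv}
Let $y_0,v\in X$ and iterate $y_{n+1}=y_n-\gamma_nFy_n$. Then
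\[
\|Fy_n\|\leq\|Fv\|+\frac{3\|y_0-v\|}{\sqrt{1+\theta_n}}.
\]
\end{lemma}
\begin{proof}
Set $\gamma_{-1}=1$,
$\lambda_k^n=\gamma_{k-1}\prod_{i=k}^{n-1}(1-\gamma_i)$, and
$Ty_{-1}=y_0$. By \cite[Proposition~2]{CSV}, for $0\leq m\leq n$,
\[
y_m-y_n=\sum_{j=0}^m\sum_{k=m+1}^n\lambda_j^m\lambda_k^n
(Ty_{j-1}-Ty_{k-1}).
\]
Hence $D_{m,n}=\|y_m-y_n\|$ and $D_{-1,n}=\|y_0-Ty_n\|$ satisfy
\begin{equation}
\label{e:D}
D_{m,n}\leq\sum_{j=0}^m\sum_{k=m+1}^n
\lambda_j^m\lambda_k^nD_{j-1,k-1}.
\end{equation}
Let $(c_{m,n})$ solve \eqref{e:D} with equality and $c_{-1,n}=1$. It
is proved in \cite[(6) and (8)]{CSV} that
\begin{equation}
\label{e:c}
\frac{c_{n,n+1}}{\gamma_n}\leq
\min\Big\{1,\Big(\pi\sum_{k<n}\gamma_k(1-\gamma_k)\Big)^{-1/2}\Big\},
\end{equation}
and the right-hand side is at most $\sqrt{2/(1+\theta_n)}$. The
translation $t\mapsto t+1$ of $\RR$ provides a second solution with
equality, namely $\theta_n-\theta_m$, with boundary values
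$1+\theta_n$.

Now $\|y_n-v\|\leq\|y_0-v\|+\theta_n\|Fv\|$, and therefore
$D_{-1,n}\leq2\|y_0-v\|+(1+\theta_n)\|Fv\|$. Induction on $n$ in
\eqref{e:D} gives
$D_{m,n}\leq2\|y_0-v\|c_{m,n}+(\theta_n-\theta_m)\|Fv\|$. Since
$D_{n,n+1}=\gamma_n\|Fy_n\|$, the claim follows from \eqref{e:c}.
\end{proof}

\begin{lemma}
\label{l:chain}
The iterates of \eqref{e:km} have the following properties:
\begin{enumerate}
\item
Let $n_0\leq\cdots\leq n_L=n_{L+1}=n$ and $v\in X$. Set
$\Delta_0=\|x_{n_0}-v\|$ and
$\Delta_l=\|x_{n_l}-x_{n_{l-1},n_l}\|$ for $1\leq l\leq L$. Then, at
every sample point,
\[
\|Fx_n\|\leq\|Fv\|+3\sum_{l=0}^L
\frac{\Delta_l}{\sqrt{1+\theta_{n_{l+1}}-\theta_{n_l}}}.
\]
\item
Let $2\leq r<+\infty$ and suppose that $\sup_n\|e_n\|_r\leq\sigma$.
Then, for $m\leq n$,
\[
\|x_n-x_{m,n}\|_r^q\leq C\sigma^q\Big(\gamma_m^{q/2}
+\sum_{m<k<n}\gamma_k^{1+q/2}\Big)
\leq C\sigma^q\gamma_m^{q/2}(1+\theta_n-\theta_m).
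\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Set $v_0=v$ and $v_{l+1}=x_{n_l,n_{l+1}}$, so that
$v_{L+1}=x_n$. Bound $\|Fv_{l+1}\|-\|Fv_l\|$ by applying
Lemma~\ref{l:csv} to the error-free orbit issued from $x_{n_l}$,
with reference point $v_l$. Then add these bounds.

(ii): Apply Lemma~\ref{l:key} with $\Phi=\|\cdot\|_r^q$,
$d_n=x_n-x_{m,n}$, $w_n=Tx_n-Tx_{m,n}$, and $u_n=e_n$. By
Lemma~\ref{l:sm}, \eqref{e:type}, and the inequality
$t^{q/2}\leq1+t$, condition \eqref{e:hyp} holds with
$\beta_k=C\sigma^q\gamma_k^{q/2}$.
\end{proof}

\subsection{Last-iterate rates in mean}

Comparison with an error-free continuation is also used for last
iterates in Hilbert spaces in \cite{CCP}, and shrinking terminal
windows are familiar from the analysis of the stochastic gradient
method \cite{SZ}. Here we restart the comparison at every dyadic
scale.

\begin{theorem}
\label{t:mean}
Suppose that $\sup_n\|e_n\|_2\leq\sigma$ and let $N\geq1$. Set
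$\Sigma=\gamma_0^{q/2}+\sum_{k<N}\gamma_k^{1+q/2}$. Set $\Lambda=1$
if $q<2$ and $\Lambda=\ln(2+\theta_N)$ if $q=2$. Then
\begin{equation}
\label{e:mean}
\|Tx_N-x_N\|_2\leq C\,
\frac{\|x_0-z\|+\sigma\Lambda\Sigma^{1/q}}{\sqrt{\theta_N}},
\end{equation}
where $C$ depends only on $q$ and the normed space $X$. In
particular, the constant step $\gamma_n\equiv N^{-2/(q+2)}/2$ gives
$\|Tx_N-x_N\|_2\leq C(\|x_0-z\|+\sigma\Lambda)N^{-q/(2q+4)}$.
\end{theorem}
\begin{proof}
Set $s_l=2^{-l}\theta_N$ and let $L$ be the least integer $\geq1$
such that $s_L\leq2$. Set
$n_l=\min\{k\mid\theta_N-\theta_k\leq s_l\}$ for $l<L$, and
$n_L=n_{L+1}=N$. Then $n_0=0$, and
$\theta_N-\theta_{n_l}\geq s_l-1/2$ for $l<L$. Consequently,
$1+\theta_{n_{l+1}}-\theta_{n_l}\geq s_l/2$ for $0\leq l\leq L$.

By Lemma~\ref{l:chain}(ii), $\|\Delta_1\|_2^q\leq C\sigma^q\Sigma$.
Now let $2\leq l\leq L$ and $m=n_{l-1}$. Then
$\theta_m\geq\theta_N/2$ and, since the steps decrease,
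$\gamma_m^{q/2}\leq\Sigma/\theta_m\leq2\Sigma/\theta_N$. As
$s_{l-1}>2$, the same lemma gives
\[
\|\Delta_l\|_2^q\leq C\sigma^q\gamma_m^{q/2}(1+s_{l-1})
\leq C\sigma^q2^{-l}\Sigma.
\]
Lemma~\ref{l:chain}(i) with $v=z$ therefore yields
\[
\|Fx_N\|_2\leq\frac{C}{\sqrt{\theta_N}}\Big(\|x_0-z\|
+\sigma\Sigma^{1/q}\sum_{l=1}^L2^{l/2-l/q}\Big),
\]
and the last sum is at most $C\Lambda$. For the stated constant
step, $\Sigma\leq2$ and $\theta_N=N^{q/(q+2)}/2$.
\end{proof}

\subsection{Optimality of the exponent}

Let $X_q$ be the three-dimensional real space $\mathbb{C}\times\RR$
with norm $(|a|^q+|b|^q)^{1/q}$. It is $q$-smooth, since
$\|x+y\|^q+\|x-y\|^q\leq2\|x\|^q+2\|y\|^q$. In the example below, an
absolute value turns centered noise into a drift, and the noise is
switched on in resonance with a slow rotation. The steps need not be
monotone.

\begin{theorem}
\label{t:low}
Let $q\in[1,2]$, let $N\geq1$, let $\gamma_0,\ldots,\gamma_{N-1}$ be
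arbitrary numbers in $\left]0,1\right]$, and set
$t=\max\{2,\theta_N\}$. Then there exist a nonexpansive operator
$T\colon X_q\to X_q$ with $T0=0$, a unit vector $x_0$, and
independent symmetric errors with $\|e_n\|\leq1$, such that
\begin{equation}
\label{e:low}
\E\|Tx_N-x_N\|\geq
\frac{1+t^{1/q-1}\sum_{k<N}\gamma_k^{3/2}}{400\sqrt t}
\geq\frac{N^{-q/(2q+4)}}{600}.
\end{equation}
\end{theorem}
\begin{proof}
Set $\mu=1/t+\mathrm{i}/\sqrt t$, $\kappa=(2t)^{1/q-1}$, and
\[
T(a,b)=\big((1-\mu)(a+\kappa|b|),\,0\big).
\]
We have $|1-\mu|^2\leq1-1/(2t)$, while H\"older's inequality gives
$|a|+\kappa|b|\leq(1+1/(2t))^{1/2}\|(a,b)\|$. Hence $T$ is
nonexpansive.

Let $(\xi_n)$ be independent symmetric signs and let
$K\subset\{0,\ldots,N-1\}$. Take $e_n=(0,\xi_n1_K(n))$, and write
$x_n=(a_n,b_n)$ with $b_0=0$. Then $c_n=a_n+\kappa|b_n|$ satisfies
\[
c_{n+1}=(1-\gamma_n\mu)c_n+\kappa\ell_n,\quad\text{where}\quad
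\ell_n=|b_{n+1}|-(1-\gamma_n)|b_n|.
\]
Here $\ell_n=0$ if $n\notin K$, and $\E\ell_n\geq0$ by Jensen's
inequality. With $w_k=\prod_{k<j<N}(1-\gamma_j\mu)$, we obtain
\begin{equation}
\label{e:cN}
\E c_N=w_{-1}a_0+\kappa\sum_{k\in K}w_k\E\ell_k.
\end{equation}
Since $|1-\gamma_j\mu|\geq1-\gamma_j/t\geq4^{-\gamma_j/t}$, we have
$|w_k|\geq1/4$. Next, set
\[
\Theta(K)=\sum_{k<N}\E\ell_k=\E|b_N|+\sum_{k<N}\gamma_k\E|b_k|.
\]
As $b_k$ is linear in the errors, $\Theta$ is subadditive on
disjoint sets.

Suppose first that $K$ contains all the indices. Set
$\nu_k=(\E b_k^2)^{1/2}$ and
$\delta_k=\nu_{k+1}-(1-\gamma_k)\nu_k\geq0$. From
$\nu_{k+1}^2=(1-\gamma_k)^2\nu_k^2+\gamma_k^2$ we get
\[
\gamma_k^3=\gamma_k\delta_k\big(\delta_k+2(1-\gamma_k)\nu_k\big)
\leq(\delta_k+\gamma_k\nu_k)^2.
\]
Khintchine's inequality gives $\nu_k\leq\sqrt3\,\E|b_k|$. Therefore
\[
\sum_{k<N}\gamma_k^{3/2}\leq\nu_N+2\sum_{k<N}\gamma_k\nu_k
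\leq2\sqrt3\,\Theta(\{0,\ldots,N-1\}).
\]
For each $k$, some cube root of unity $\omega$ satisfies
$\operatorname{Re}(\omega w_k)\geq|w_k|/2\geq1/8$. Partition the
indices into three classes accordingly. By subadditivity, one class
$K$, with root $\omega$, satisfies
$\Theta(K)\geq\frac1{11}\sum_{k<N}\gamma_k^{3/2}$. Use this class,
and choose $a_0$ of modulus one with $\omega w_{-1}a_0=|w_{-1}|$.
Then \eqref{e:cN} yields
\[
\E|c_N|\geq\frac14+\frac{\kappa}{88}\sum_{k<N}\gamma_k^{3/2}.
\]
Moreover, $x_N-Tx_N=(\mu c_N-\kappa|b_N|,b_N)$ and $\kappa\leq1$, so
$\|x_N-Tx_N\|\geq|c_N|/(2\sqrt t)$. Since $\kappa\geq t^{1/q-1}/2$,
the first inequality in \eqref{e:low} follows.

The second inequality is clear if $t\leq2N^{q/(q+2)}$. Otherwise
$t=\theta_N$, and it follows from
$\sum_{k<N}\gamma_k^{3/2}\geq t^{3/2}/\sqrt N$ and
$t^{1/q}/\sqrt N\geq N^{-q/(2q+4)}$.
\end{proof}

\begin{remark}
Consider problems in $X_q$ with $\|x_0-z\|\leq1$ and $\sigma\leq1$.
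For $q<2$, Theorems~\ref{t:mean} and~\ref{t:low} show that the best
worst-case expected residual over deterministic steps is of exact
order $N^{-q/(2q+4)}$. For $q=2$, a logarithmic gap remains. For
$q=1$, the two bounds agree up to constants for all steps as in
\eqref{e:steps} once $\theta_N\geq2$. In particular, the factor
$\ln N$ found in \cite{BC} for $a=2/3$ is necessary.

The example depends on $N$ and on the steps, and its errors are not
identically distributed. It concerns only the iteration
\eqref{e:km}, and not anchored methods such as that of \cite{Lee}.
\end{remark}

\subsection{Almost sure rates \`a la Olivier}

We now obtain the rate of \cite[Theorem~3.6]{CM} for centered errors
that do not vanish, and beyond Hilbert spaces. In contrast with that
result, our relaxation parameters are deterministic.

\begin{theorem}
\label{t:as}
Let $2\leq r<+\infty$ and suppose that, for every $n$,
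$\E(\|e_n\|^r\,|\,\F_n)\leq\sigma^r(1+\|x_n\|)^r$ a.s. Suppose also
that $\gamma_n=O(\theta_n^{-\alpha})$ for some
$\alpha>\max\{2/q,\,1+2/r\}$. Then the following hold:
\begin{enumerate}
\item
$\|Tx_n-x_n\|=O(1/\sqrt{\theta_n})$ a.s.
\item
If $X$ is finite-dimensional or a Hilbert space, then
$\|Tx_n-x_n\|=o(1/\sqrt{\theta_n})$ a.s.
\end{enumerate}
For $\gamma_n=(n+1)^{-a}/2$, the condition on the steps holds when
\[
\max\Big\{\frac{2}{q+2},\,\frac{r+2}{2r+2}\Big\}<a\leq1.
\]
\end{theorem}
\begin{proof}
Since $\alpha q/2>1$, we have $\sum_n\gamma_n^{1+q/2}<+\infty$.
Theorem~\ref{t:1}(i) thus shows that, almost surely, $(x_n)$ is
bounded and $S_m\to0$. Multiplying $e_n$ by the indicator of
$\{\max_{k\leq n}\|x_k\|\leq R\}$ does not change the iterates on
$\{\sup_n\|x_n\|\leq R\}$. Letting $R$ run through $\NN$, we may
therefore assume that $\sup_n\|e_n\|_r<+\infty$.

Set $N_i=\min\{n\mid\theta_n\geq i\}$, so that
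$i\leq\theta_{N_i}\leq i+1/2$. Let $J\geq3$ and $0\leq l\leq J-3$.
Let $Y_{J,l}$ be the maximum of $\|x_{N_k}-x_{N_j,N_k}\|$ over all
multiples $j<k$ of $2^l$ in $[2^{J-1},2^{J+1}]$ with
$k-j\leq2^{l+1}$. There are at most $2^{J-l+2}$ such pairs. Hence
Lemma~\ref{l:chain}(ii) gives
\[
\|Y_{J,l}\|_r\leq C2^{(J-l)/r+l/q-\alpha J/2}.
\]
Next, let $Y_J$ be the maximum of $\|x_n-x_{N_{i-1},n}\|$ over
$2^J\leq i<2^{J+1}$ and $N_i\leq n<N_{i+1}$. Since $F$ is
$2$-Lipschitzian, the discrete Gr\"onwall lemma gives, for such $i$
and $n$,
\[
\|x_n-x_{N_{i-1},n}\|\leq\mathrm{e}^4\max_{N_{i-1}<k\leq N_{i+1}}
\Big\|\sum_{j=N_{i-1}}^{k-1}\gamma_je_j\Big\|.
\]
By Doob's inequality and \eqref{e:type},
$\|Y_J\|_r\leq C2^{J/r-\alpha J/2}$. Set
$\beta=\max\{2/q,1+2/r\}$ and
\[
Z_J=2^{J/2}Y_J+\sum_{l=0}^{J-3}2^{(J-l)/2}Y_{J,l}.
\]
Then $\|Z_J\|_r\leq CJ2^{-(\alpha-\beta)J/2}$. This bound is
summable, so $Z_J\to0$ a.s.

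Now let $2^J\leq i<2^{J+1}$ and $N_i\leq n<N_{i+1}$. For
$0\leq l\leq J-2$, set $i_l=2^l(\lfloor2^{-l}i\rfloor-1)$. Then
$i_0=i-1$, $i_l-i_{l+1}\in\{2^l,2^{l+1}\}$, and
$i_{J-2}\geq2^{J-1}$. Fix $m$ and take $J$ so large that
$N_{2^{J-1}}\geq m$. Set $k=N_{i_{J-2}}$ and apply
Lemma~\ref{l:chain}(i) to the indices
$N_{i_{J-2}}\leq\cdots\leq N_{i_0}\leq n$, with $v=x_{m,k}$. The
denominator attached to $N_{i_l}$ is at least $2^{(l-1)/2}$, and
$\theta_n\leq2^{J+1}\leq4\theta_k$. Therefore
\[
\sqrt{\theta_n}\|Fx_n\|\leq2\sqrt{\theta_k}\|Fx_{m,k}\|+12S_m+CZ_J.
\]
Thus, almost surely, for every $m$,
\begin{equation}
\label{e:transfer}
\varlimsup_n\sqrt{\theta_n}\|Fx_n\|\leq
2\varlimsup_k\sqrt{\theta_k}\|Fx_{m,k}\|+12S_m.
\end{equation}

(i): The right-hand side of \eqref{e:transfer} is finite by
Lemma~\ref{l:csv} with $v=z$.

(ii): Since $S_m\to0$, it suffices to show that the upper limit on
the right-hand side of \eqref{e:transfer} is zero. In a Hilbert
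space, this is the error-free case of \cite[Theorem~3.6]{CM}. In
finite dimension, $x_{m,k}\to z_m\in\Fix T$ \cite{Ish}.
Lemma~\ref{l:csv}, started at time $j\geq m$ with $v=z_m$, bounds
the upper limit by $3\|x_{m,j}-z_m\|$, which tends to $0$ as
$j\to+\infty$.

For the last assertion, take $\alpha=a/(1-a)$ if $a<1$, and any
$\alpha>\beta$ if $a=1$.
\end{proof}

\subsection{Average reward Q-learning}

Consider a Markov decision process with finitely many states $i$ and
actions $u$, transition probabilities $p(j|i,u)$, and rewards
$g(i,u,j)$. Its Bellman operator
\[
(HQ)(i,u)=\sum_jp(j|i,u)\Big(g(i,u,j)+\max_vQ(j,v)\Big)
\]
is nonexpansive in the maximum norm. Let $H_nQ$ be obtained by
replacing each average with the value at a state $j$ drawn from
$p(\cdot|i,u)$, independently of the past. Let $\mathbf{1}$ be the
vector of ones and let $f$ be a continuous real function such that
$f(Q+c\mathbf{1})=f(Q)+c$. Synchronous RVI Q-learning \cite{ABB01}
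is the iteration
\begin{equation}
\label{e:rvi}
Q_{n+1}=Q_n+\gamma_n\big(H_nQ_n-f(Q_n)\mathbf{1}-Q_n\big).
\end{equation}
In \cite[Section~3]{BC}, it is reduced to \eqref{e:km}, and the rate
$O(1/\sqrt{\theta_n})$ is obtained in mean for $a>4/5$. The same
reduction now gives an almost sure little-o rate for $a>2/3$.

\begin{corollary}
Suppose that $HQ=Q+\bar r\mathbf{1}$ has a solution for some
$\bar r\in\RR$, and let $\gamma_n=(n+1)^{-a}/2$ with $2/3<a\leq1$.
Then, almost surely, the sequence $(Q_n)_{n\in\NN}$ of \eqref{e:rvi}
converges to a solution, $f(Q_n)\to\bar r$, and
$\|HQ_n-Q_n-\bar r\mathbf{1}\|_\infty=o(1/\sqrt{\theta_n})$.
\end{corollary}
\begin{proof}
Run \eqref{e:km} with $x_0=Q_0$, $T=H-\bar r\mathbf{1}$, and
$e_n=H_nx_n-Hx_n$. Then $\|e_n\|_\infty\leq C(1+\|x_n\|_\infty)$, so
Corollary~\ref{c:conv} and Theorem~\ref{t:as} apply with $q=1$ and
$r=2$. By induction, $Q_n=x_n+c_n\mathbf{1}$, where $c_0=0$ and
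$c_{n+1}=(1-\gamma_n)c_n+\gamma_n(\bar r-f(x_n))$. If $\bar x$ is
the limit of $(x_n)$, then $c_n\to\bar r-f(\bar x)$. Finally,
$TQ_n-Q_n=Tx_n-x_n$.
\end{proof}

\begin{remark}
In $\ell_\infty^2$, the example of Theorem~\ref{t:1}(iii) can be
taken with $u=(1,1)$ and $h=(1,-1)$. It is then Q-learning without
the term $f(Q_n)$, for one state and two actions with centered
rewards $\xi_n$ and $-\xi_n$. The divergence when
$\sum_n\gamma_n^{3/2}=+\infty$ is the accumulation of the well-known
maximization bias \cite{Has}.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{ABB01}
J. Abounadi, D. P. Bertsekas, and V. S. Borkar,
Learning algorithms for Markov decision processes with average cost,
\emph{SIAM J. Control Optim.}, vol. 40, pp. 681--698, 2001.

\bibitem{ABB02}
J. Abounadi, D. P. Bertsekas, and V. S. Borkar,
Stochastic approximation for nonexpansive maps: Application to
Q-learning algorithms,
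\emph{SIAM J. Control Optim.}, vol. 41, pp. 1--22, 2002.

\bibitem{BCL}
K. Ball, E. A. Carlen, and E. H. Lieb,
Sharp uniform convexity and smoothness inequalities for trace norms,
\emph{Invent. Math.}, vol. 115, pp. 463--482, 1994.

\bibitem{BC}
M. Bravo and R. Cominetti,
Stochastic fixed-point iterations for nonexpansive maps: Convergence
and error bounds,
\emph{SIAM J. Control Optim.}, vol. 62, pp. 191--219, 2024.
Numbering as in arXiv:2208.04193.

\bibitem{CM}
P. L. Combettes and J. I. Madariaga,
Almost supermartingale extensions of Olivier's theorem,
arXiv:2607.02489, 2026.

\bibitem{CSV}
R. Cominetti, J. A. Soto, and J. Vaisman,
On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and
their connection with sums of Bernoullis,
\emph{Israel J. Math.}, vol. 199, pp. 757--772, 2014.
Numbering as in arXiv:1206.4195.

\bibitem{CCP}
D. Cortild, C. Cartis, and J. Peypouquet,
Stochastic Krasnoselskii--Mann iterations: Convergence without
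uniformly bounded variance, arXiv:2604.22581, 2026.

\bibitem{Fig}
T. Figiel,
On the moduli of convexity and smoothness,
\emph{Studia Math.}, vol. 56, pp. 121--155, 1976.

\bibitem{Has}
H. van Hasselt,
Double Q-learning,
\emph{Adv. Neural Inf. Process. Syst.}, vol. 23, pp. 2613--2621,
2010.

\bibitem{Ish}
S. Ishikawa,
Fixed points and iteration of a nonexpansive mapping in a Banach
space,
\emph{Proc. Amer. Math. Soc.}, vol. 59, pp. 65--71, 1976.

\bibitem{Lee}
J. Lee,
Dual-anchoring accelerates stochastic fixed-point iteration,
arXiv:2611.41468, 2026.

\bibitem{LT}
J. Lindenstrauss and L. Tzafriri,
\emph{Classical Banach Spaces II: Function Spaces}.
Springer, Berlin, 1979.

\bibitem{MK}
I. Miyadera and K. Kobayasi,
On the asymptotic behaviour of almost-orbits of nonlinear
contraction semigroups in Banach spaces,
\emph{Nonlinear Anal.}, vol. 6, pp. 349--365, 1982.

\bibitem{Pis}
G. Pisier,
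Martingales with values in uniformly convex spaces,
\emph{Israel J. Math.}, vol. 20, pp. 326--350, 1975.

\bibitem{Reich}
S. Reich,
Weak convergence theorems for nonexpansive mappings in Banach spaces,
\emph{J. Math. Anal. Appl.}, vol. 67, pp. 274--276, 1979.

\bibitem{RM}
H. Robbins and S. Monro,
A stochastic approximation method,
\emph{Ann. Math. Statist.}, vol. 22, pp. 400--407, 1951.

\bibitem{RS}
H. Robbins and D. Siegmund,
A convergence theorem for non negative almost supermartingales and
some applications, in: \emph{Optimizing Methods in Statistics}
(J. S. Rustagi, ed.), pp. 233--257. Academic Press, New York, 1971.

\bibitem{SZ}
O. Shamir and T. Zhang,
Stochastic gradient descent for non-smooth optimization: Convergence
results and optimal averaging schemes,
\emph{Proc. 30th Int. Conf. Mach. Learn.}, pp. 71--79, 2013.

\bibitem{TCS}
R. Tamizholi, S. Chandak, and R. Singh,
Optimal last-iterate bounds for nonexpansive stochastic
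approximation, arXiv:2611.13846, 2026.

\end{thebibliography}
\end{document}
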